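# Vision Transformers of any depth provably learn the geometry of images

Claude

*Autonomous unpublished manuscript*

## Abstract

The positional encodings of a trained Vision Transformer (ViT) form a map of the image, although the network is never told which patches are adjacent. Existing proofs concern simplified shallow models on specially designed tasks. We prove the phenomenon for ViTs of any depth, with several heads, MLPs, LayerNorm and content-dependent attention, with every weight trained and with arbitrary labels. For noisy shift-invariant images of bounded variation, the learned part of the encodings is typically a bi-Lipschitz copy of the patch grid, with constants independent of the number of patches, if and only if the images have no period. A pairwise version needs no symmetry. With weight decay, the encodings converge to exact sinusoids, whose frequencies are bounded in terms of the size of the weights and logits rather than the resolution. On a class of tasks where every order-blind predictor is at chance, we prove that suitable hyperparameters make this limit non-constant and better than chance. We assume wide positional heads with zero-initialized queries, and bounded or soft-capped positional logits.

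## 1 Introduction

A ViT receives an image as $D$ patches and attaches a trainable vector $p_u$ to each position $u$. Neither the architecture nor the initialization distinguishes one arrangement of the positions from another. Yet after training, nearby positions have similar encodings, and sinusoidal patterns appear (Dosovitskiy et al., 2021).

Jelassi, Sander and Li (2022) named the first effect *patch association* and gave the first analysis of it. They study one layer with one head. Its attention ignores the patches, and its logits are trained directly as a substitute for $P^\top P$. Their patches fall into disjoint groups, and their label is one specific function. They ask which distributions lead a ViT to recover spatial structure, and what changes when attention also depends on the patches.

The empirical effect is much broader than that model. It occurs in deep networks on many tasks, and it produces overlapping neighborhoods. An explanation should therefore not require solving the training dynamics of a particular task.

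**Contributions.** We give such an explanation.

- In Section 4.1, we prove that at any depth, and for any labels, the learned distance between two encodings is comparable to a distance read from the images (Theorem 4.1). The upper and lower bounds are both uniform in $D$.
- For shift-invariant data we obtain a characterization: the whole grid is recovered, down to adjacent patches, exactly when the images are aperiodic (Theorem 4.2).
- In Sections 4.2 and 4.3, we extend the analysis to self-attention on the sum of patches and encodings, and to gradient descent on $\mathrm{poly}(D)$ samples with Gaussian encodings and keys.
- In Section 5, we show that weight decay produces band-limited sinusoids with explicit amplitudes (Theorem 5.1). We also give a class of tasks on which the limit provably uses them to beat every order-blind predictor (Theorem 5.2).

**Notation.** The set of positions is $\Gamma$, with $|\Gamma|=D$. We write $\operatorname{av}_u=D^{-1}\sum_u$ and $\Pi=I-\mathbf 1\mathbf 1^\top/D$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Constants $c,C>0$ may change between lines and never depend on $D$.

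## Related work

**Training dynamics of positional attention.** Attention can express convolution (Cordonnier et al., 2020). Following Jelassi et al. (2022), positional attention patterns were shown to be learnable for sparse token selection (Wang et al., 2024), causal graphs (Nichani et al., 2024), and pooling and graph-convolution teachers (Zhang et al., 2026). These works obtain small test error, which cannot be expected for arbitrary labels. They use one or two simplified layers and do not train the encodings themselves.

**Geometry of embeddings.** Fourier features arise from symmetric statistics in linear networks (Saxe et al., 2019) and in word-embedding models (Karkada et al., 2026). Song and Zhong (2023) observe low-frequency positional components, nearly orthogonal to content, in trained Transformers. Cirrincione (2026) studies distinctness of encodings at global minimizers, and monotonicity in a kernel regime, when token marginals vary with position. Our results include data whose marginals are all equal. Maennel et al. (2020) show that first-layer weights align with the data covariance even under random labels.

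**Tools.** We use the balancedness laws of gradient flow (Arora et al., 2018; Du et al., 2018), which Kobayashi et al. (2024) applied to attention with weight decay. We also use invariant subspaces of training (Nordenfors et al., 2023; Musat et al., 2026) and the view of attention as an average over tokens (Sander et al., 2022). The main new steps are a lower bound that is uniform in $D$, and a control of high frequencies over infinite time.

## 2 Defining geometric patch association

**Definition 2.1 (Images).** A *scene* $s=(s_u)_{u\in\Gamma}$, with $s_u\in\mathbb R^{d_0}$, and a label $y\in\{-1,1\}$ have an arbitrary joint law. The patches are $X_u=s_u+\xi_u$, where the $\xi_u$ are i.i.d. and independent of $(s,y)$. We assume $|s_u|,|\xi_u|\le1$. With $\bar X=\operatorname{av}_uX_u$, put
$$\omega(u,v)=\mathbb E|s_u-s_v|+D^{-1/2},\qquad \Sigma_{uv}=\mathbb E\langle X_u-\bar X,X_v-\bar X\rangle .$$
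A pair $u\ne v$ is *$\sigma$-regular* if $\big(\operatorname{av}_j(\Sigma_{ju}-\Sigma_{jv})^2\big)^{1/2}\ge\sigma\,\omega(u,v)$.

Regularity says that the difference between two positions is visible in second moments. It does not involve the label.

**Definition 2.2 (Stationary scene).** A *stationary scene* is a random field $(s_u)$ on the torus $\mathbb R^2/\mathbb Z^2$ such that the law of $(s,y)$ is invariant under shifts and
$$\mathbb E|s_u-s_v|\le\Lambda|u-v|$$
for some $\Lambda$, where $|u-v|$ is the torus distance. We observe it on the $n\times n$ grid, so $D=n^2$. A *period* is a point $u_0\neq0$ with $s_{u_0}=s_0$ almost surely.

The displayed condition is one of bounded variation, and it allows sharp edges. Augmentation by random cyclic shifts supplies the invariance.

In our setting, the remnant of the initialization in $P^\top P$ at time $t$ is $\tau_tI$ for an explicit scalar $\tau_t$. We will prove that $\Psi_t=P_t^\top P_t-\tau_tI$ is positive semidefinite. For $u\neq v$, the *learned distance* is defined by
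$$\mathsf d_t(u,v)^2=D\,(e_u-e_v)^\top\Psi_t(e_u-e_v)=D\big(|p_u-p_v|^2-2\tau_t\big).$$

**Definition 2.3 (Geometric patch association).** The encodings have *$(c,C)$-association* at time $t$ if they all have the same norm and
$$c|u-v|\le\mathsf d_t(u,v)\le C|u-v|\qquad\text{for all }u\ne v.$$

In that case, for every $u$ and $j$, the $j$ largest values of $\langle p_u,p_v\rangle$ are attained within $O(\sqrt j\,C/c)$ grid steps of $u$. This extends the ranking criterion of Jelassi et al. to overlapping neighborhoods of all sizes.

## 3 Setting to learn the geometry

**Model.** Tokens start as $z_u=EX_u+b\in\mathbb R^{d_c}$, with $d_c\ge2$. They pass through any fixed number of blocks, each with its own weights and heads:
$$z_u\leftarrow z_u+\sum_h\sum_vS^h_{uv}\,O_hV_h\mathrm N(z_v),\qquad z_u\leftarrow z_u+W_2\,\phi\big(W_1\mathrm N(z_u)+b_1\big)+b_2,\tag{T}$$
$$S^h_{uv}=\operatorname{softmax}_v\Big(\chi(A^h_{uv})+\big\langle \bar Q_h\mathrm N(z_u),\bar K_h\mathrm N(z_v)\big\rangle\Big),\qquad A^h=DM_h,\qquad M_h=P^\top Q_h^\top K_hP.$$
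The output is $F=\beta+\langle a,\operatorname{av}_uz_u\rangle$. There are $H$ heads in total. They share the encodings $P=(p_u)\in\mathbb R^{d\times D}$, and $Q_h,K_h\in\mathbb R^{d'\times d}$, where $d'\ge d\ge D$. All other weights form a vector $w$ whose dimension does not depend on $D$.

The activation $\phi$ is real-analytic and not affine, as GELU is. The map $\mathrm N$ is the identity or LayerNorm with a positive stabilizing constant. The function $\chi$ is the identity or a soft cap $B\tanh(\cdot/B)$, as used by Gemma Team (2024).

Separate positional and content logits follow Ke et al. (2021). The content logits may be omitted, which gives a deep version of the positional attention of Jelassi et al. The factor $D$ makes the logits move at a speed independent of the resolution.

**Idealized and realistic learning problems.** Let $\ell(F,y)=\log(1+e^{-yF})$ and $\mathcal L=\mathbb E\,\ell(F,y)$. With $\theta=(P,(Q_h,K_h)_h)$, the idealized process is
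$$\dot\theta=-\nabla_\theta\mathcal L-\lambda\theta,\qquad \dot w=-\mu(\nabla_w\mathcal L+\lambda'w),\tag{GF}$$
for any fixed $\mu>0$ and $\lambda,\lambda'\ge0$. The realistic process takes Euler steps of size $\eta$ and replaces $\mathcal L$ by its average over $N$ independent samples.

**Parametrization 3.1.** Fix $\alpha>0$. The vector $w_0$ has any fixed density, and $Q_h=0$, as in Yang et al. (2022).

1. *Idealized case:* $P/\alpha$ and $K_h/\alpha$ are random matrices with orthonormal columns.
2. *Realistic case:* their entries are independent, with laws $\mathcal N(0,1/d)$ and $\mathcal N(0,1/d')$ respectively.

We set $\tau_t=\alpha^2e^{-2\lambda t}$. Constants may depend on the architecture, the hyperparameters and the law of $w_0$.

## 4 Learning the geometry at any depth

### 4.1 The idealized case

Fix $T,B,\epsilon>0$. Let $T'$ be the minimum of $T$ and the first time that some $|\chi(A^h_{uv})|$ exceeds $B$. With the soft cap, $T'=T$. A property holds *typically* if, with probability at least $1-\epsilon$ over $w_0$, it holds for all $t\le T'$ outside a set of Lebesgue measure at most $\epsilon$.

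**Theorem 4.1.** Fix $\sigma>0$. There are $c,C>0$ such that the following holds for every $D$ and every distribution as in Definition 2.1.

1. With probability at least $1-\epsilon$, we have $\mathsf d_t(u,v)\le C\omega(u,v)$ for all pairs and all $t\le T'$.
2. For each $\sigma$-regular pair, typically $\mathsf d_t(u,v)\ge c\,\omega(u,v)$.

Symmetry makes the lower bound simultaneous over all pairs, and replaces regularity by an exact criterion.

**Theorem 4.2.** Fix a stationary scene with arbitrary labels.

1. If the scene has no period, there are $c,C>0$ such that, for every $n$, the encodings typically have $(c,C)$-association.
2. If it has a period $u_0$, then with probability at least $1-\epsilon$ we have $\mathsf d_t(u,v)\le C/n$ for all $t\le T'$, where $v$ is a grid point nearest to $u+u_0$. Association with fixed constants therefore fails for large $n$.

Part 1 holds even if the labels are coin flips. The same argument also covers a partition model in the spirit of Jelassi et al.

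**Corollary 4.3.** Partition $\Gamma$ into a fixed number $L\geq2$ of equal sets, and fix a unit vector $w^*$. Let $s_u=yw^*$ on one uniformly chosen set and $s_u=0$ elsewhere. For large $D$, typically, for every $u$ the $D/L$ largest values of $\langle p_u,p_v\rangle$ are attained exactly on the set containing $u$.

We describe the argument here and give the proofs in Appendices A to C.

**Encodings record how attention treats a position.** The conservation laws give the following comparison.

**Lemma 4.4.** For $t\le T$ and $w_0$ in a fixed ball,
$$c\sum_h(M_hM_h^\top+M_h^\top M_h)\ \preceq\ \Psi_t\ \preceq\ C\sum_h(M_hM_h^\top+M_h^\top M_h).$$

Thus $\mathsf d_t(u,v)$ measures the difference between rows $u$ and $v$, and between columns $u$ and $v$, of the logits. The logits enter through squares. It does not matter whether a head attends to its neighbors, avoids them, or looks far away.

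**Upper bound.** Exchanging the noise at two positions preserves the data distribution and changes every other token by $O(1/D)$. Positions with similar scenes therefore receive similar gradients at any depth.

**Lower bound.** One Taylor coefficient of the logits, viewed as a function of $(t,w_0)$, equals $\Sigma$ after centering and scaling. The label drops out because $\partial_F^2\ell$ does not depend on $y$. We show that the trajectory is holomorphic on a neighborhood whose size does not depend on $D$. A single coefficient then rules out small values at most times and for most initializations.

### 4.2 Mixing patches and encodings

Consider now tokens $z_u=EX_u+\sqrt D\,p_u$ in the space $\mathbb R^{d_c}\oplus\mathbf 1^\perp$, where $\mathbf 1^\perp\subset\mathbb R^\Gamma$. Use the blocks (T) without LayerNorm and with the usual logits $\langle W_Q^hz_u,W_K^hz_v\rangle$. Initialize
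$$W^h_Q=\bar Q_h\oplus0,\qquad W^h_K=\bar K_h\oplus\alpha I,\qquad \sqrt D\,p_u=b\oplus\alpha\sqrt D\,\Pi e_u,$$
and pad the other weights with zeros in the new token coordinates. Train every entry by gradient flow with weight decay $\lambda$.

**Proposition 4.5.** On a stationary scene, the content-position cross terms of the logits remain zero. At all times, this network computes the same function, and has the same distances $|p_u-p_v|$, as (T) with $\chi=\mathrm N=\mathrm{id}$, $\mu=1$ and $\lambda'=\lambda$.

### 4.3 Passing to the realistic process

**Theorem 4.6.** Fix $w_0$, and suppose that the idealized process has $|w|,\|P\|,|\chi(A^h_{uv})|\le B$ on $[0,T]$. Put
$$\Delta=N^{-1/2}+\eta\sqrt d+D/\sqrt d+d/\sqrt{d'}.$$
There is $C$, independent of $T$ and of the widths $d,d'$, with the following property. If $Ce^{CT}\Delta\le1/D$, then with probability at least $1-\epsilon$, for all $t\le T$, the realistic iterate number $\lfloor t/\eta\rfloor$ satisfies
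$$\|\widehat P^\top\widehat P-P_t^\top P_t\|_F+|\mathcal L(\widehat\theta,\widehat w)-\mathcal L(\theta_t,w_t)|\le Ce^{CT}\Delta.$$

An error of $o(D^{-2})$ preserves the bounds on $\mathsf d_t$ in Section 4.1. So $N$, $d$, $d'$ and $1/\eta$ can all be polynomial in $D$, and this precision remains polynomially attainable when $T=O(\log D)$. The proofs of Proposition 4.5 and Theorem 4.6 are in Appendix D.

## 5 Weight decay yields sinusoidal encodings

So far the learned geometry sits on top of the term $\tau_tI$. Weight decay removes this term, and we can identify what remains.

**Theorem 5.1.** Consider a stationary scene and $\lambda,\lambda'>0$. The flow (GF) is bounded and converges. Let $B$ bound $|w_t|$ and all $|\chi(A^h_{uv})|$ along it. There is $f_{\max}$, depending on $B$ but not otherwise on $n$, such that the following holds for $n>2f_{\max}$.

1. Each $A^h_{uv}$ depends only on $v-u$. In the limit, up to a linear isometry,
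$$\sqrt D\,p_u=\Big(\sqrt{\kappa_f}\cos(2\pi f\cdot u),\ \sqrt{\kappa_f}\sin(2\pi f\cdot u)\Big)_{f\in\mathbb Z^2,\ |f|\le f_{\max}},\qquad \kappa_f^2=2\sum_h\big|\operatorname{av}_vA^h_{0v}e^{2\pi if\cdot v}\big|.$$
At time $t$, the higher frequencies contribute at most $2\tau_t$ to $|p_u|^2$.

2. If the law of $(s,y)$ is also invariant under quarter turns, the limit is locally isometric up to scale. With $\varrho=2\pi^2\sum_f\kappa_f|f|^2$,
$$\varrho|u-v|^2\big(1-4f_{\max}^2|u-v|^2\big)\le D|p_u-p_v|^2\le\varrho|u-v|^2.$$

Training thus produces the sine-cosine form that Vaswani et al. (2017) designed by hand.

Theorem 5.1 leaves two possibilities open: $B$ might grow with $n$, and the limit might contain only $f=0$. In the second case the network is *order-blind*, meaning invariant under permutations of the patches. The next theorem excludes both on a class of tasks that require positions.

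**Theorem 5.2.** Use the soft cap, and fix a stationary scene and $\sigma,\epsilon>0$. Consider the resolutions $n$ at which

- the label has conditional mean zero given the unordered collection of patches, and
- $\big|\mathbb E\big[y\,|\operatorname{av}_uX_ue^{2\pi if\cdot u}|^2\big]\big|\ge\sigma$ for some $f\not\equiv0\pmod n$.

There are positive $\alpha,\lambda,\lambda',\mu,B,c$ and a positive factor multiplying the initial $(a,\beta)$, all independent of $n$, such that with probability at least $1-\epsilon$,
$$\sup_t|w_t|\le B\qquad\text{and}\qquad\lim_{t\to\infty}\mathcal L\le\log2-c.$$

Every order-blind predictor has risk at least $\log2$ on these tasks. The encodings therefore converge to non-constant sinusoids, with a band limit independent of the resolution. Both proofs are in Appendix E.

**Example.** Place two identical squares of side $1/8$ at a uniformly random location. Let $y$ be uniform, and let the horizontal offset between the squares be $1/4$ if $y=1$ and $1/2$ if $y=-1$. Both conditions hold whenever $8$ divides $n$, with $f=(1,0)$.

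## Conclusion, limitations and future works

In the networks studied here, patch association follows from the correlations of the images and the query-key factorization. It requires neither a special target nor a shallow model.

Several limitations remain.

- Our lower bounds come from compactness, so their constants are not explicit.
- The positional heads have dimension at least $D$ and start with zero queries.
- Proposition 4.5 requires stationarity, its particular initialization, and no LayerNorm.
- Labels cannot depend on the noise, so the Gaussian experiment of Jelassi et al. is outside our model.
- Theorem 5.2 uses a small rate $\mu$ and gives a constant advantage over chance. It does not give vanishing error.

Extending the results to narrow heads, and determining which frequencies survive for a given task, are natural next steps.

## A Invariance and conservation laws

Orthogonal changes of basis in $\mathbb R^d$ and in each head commute with (GF). They turn the initial $P$ and $K_h$ into $\alpha$ times the standard inclusions. Coordinates beyond the first $D$ then receive no gradient and affect neither $P^\top P$ nor $M_h$. We may therefore take $d=d'=D$, with $P=K_h=\alpha I$ at time zero.

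The risk is a function of $(M,w)$. With $G_h=\nabla_{M_h}\mathcal L$,
$$\begin{aligned}\dot P&=-\sum_h\big(Q_h^\top K_hPG_h^\top+K_h^\top Q_hPG_h\big)-\lambda P,\\ \dot Q_h&=-K_hPG_h^\top P^\top-\lambda Q_h,\qquad \dot K_h=-Q_hPG_hP^\top-\lambda K_h.\end{aligned}\tag{1}$$
We restrict $w_0$ to a fixed ball of probability at least $1-\epsilon/2$.

**Lemma A.1.** If a permutation of $\Gamma$ preserves the law of $(X,y)$, its matrix commutes with $P,Q_h,K_h,G_h$ at all times.

*Proof.* Conjugating $P,Q_h,K_h$ by this matrix is an isometry that preserves $\mathcal L$ and fixes the initial point. By uniqueness it fixes the trajectory. Since $\mathcal L$ is invariant under conjugation of $M$, it also fixes $G$. ∎

**Lemma A.2.** The flow exists for all time and satisfies
$$K_hK_h^\top=\tau I+Q_hQ_h^\top,\qquad PP^\top=\tau I+\sum_h\big(Q_h^\top Q_h+K_h^\top K_h-\tau I\big).\tag{2}$$
On $[0,T]$, we have $|w|,\|P\|,\|Q_h\|,\|K_h\|\le C$.

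*Proof.* By (1), the difference $Y$ between the two sides of either identity satisfies $\dot Y=-2\lambda Y$ and $Y(0)=0$.

Put $U=\sum_h\|Q_h\|_F^2+|w|^2/\mu$ and $x^2=\sum_h\|\nabla_{Q_h}\mathcal L\|_F^2+\mu|\nabla_w\mathcal L|^2$. Homogeneity gives $\langle\nabla_\theta\mathcal L,\theta\rangle=4\sum_h\langle\nabla_{Q_h}\mathcal L,Q_h\rangle$. Hence
$$\dot{\mathcal L}\le-x^2+Cx\sqrt U,\qquad \dot U\le2x\sqrt U,$$
and $\frac d{dt}(\mathcal L+U)\le CU$. Since $\mathcal L\ge0$ and its initial value is bounded, Grönwall's inequality bounds $U$. Finally, (2) gives $\|K_h\|^2=\tau+\|Q_h\|^2$ and $\|P\|^2\le\tau+2\sum_h\|Q_h\|^2$. ∎

**Proof of Lemma 4.4.** By (2), the square matrices $K_h$, and then $P$, have all singular values at least $\sqrt\tau$. So $\Psi\succeq0$, and these singular values lie in $[c,C]$ for $t\le T$. Write $\asymp$ for comparison in the positive semidefinite order, up to constants. Then
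$$\Psi\asymp\Psi(\Psi+\tau I)=P^\top(PP^\top-\tau I)P=\sum_hP^\top\big(Q_h^\top Q_h+K_h^\top K_h-\tau I\big)P.$$
Dropping the index $h$, we have $Q^\top Q\asymp Q^\top KPP^\top K^\top Q$ and
$$K^\top K-\tau I\asymp(K^\top K-\tau I)K^\top K=K^\top QQ^\top K\asymp K^\top QPP^\top Q^\top K.$$
Multiplying by $P^\top$ on the left and $P$ on the right gives $MM^\top$ and $M^\top M$ respectively. ∎

## B Estimates independent of the number of patches

For a real or complex matrix $Y$ and $x\in\mathbb R^\Gamma$, define
$$|Y|_\infty=D\max_{u,v}|Y_{uv}|,\qquad [Y]_x=\sqrt D\,\big(|Yx|+|Y^\top x|\big).$$
For tuples we take maxima, except that Frobenius norms are those of the concatenation. The norm $|\cdot|_\infty$ is submultiplicative, and
$$\begin{gathered}\|Y\|\le\|Y\|_F\le|Y|_\infty,\qquad [Y]_{e_u}\le2|Y|_\infty,\\ [YZ]_x\le\|Y\|[Z]_x+[Y]_x\|Z\|,\qquad |YZ|_\infty\le\max_u[Y]_{e_u}\max_v[Z]_{e_v}.\end{gathered}\tag{3}$$
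Call $(x,\gamma)$ *admissible* if it has one of the forms
$$\big(e_u-e_v,\ \omega(u,v)\big),\qquad (e_u,1),\qquad (x,\sqrt D|x|)\ \text{ with }x\neq0.$$

**Lemma B.1.** Let $\mathcal R$ be the set of real $(M,w)$ with $|w|\le R$ and all $|\chi(A^h_{uv})|\le B$. There are $r,C$, independent of $D$ and of the data, such that $G$ and $\nabla_w\mathcal L$ extend holomorphically to the complex $r$-neighborhood of $\mathcal R$ for the norm $|M|_\infty+|w|$. On this neighborhood:

(a) $|G|_\infty+|\nabla_w\mathcal L|\le C$.

(b) $(G,\nabla_w\mathcal L)$ is $C$-Lipschitz for the Frobenius and Euclidean norms.

(c) $[G]_x\le C(\gamma+[M]_x)$ for every admissible $(x,\gamma)$.

Parts (a) and (b) also hold for the loss of a single sample.

*Proof.* Let $\mathsf a_{uv}$ collect the values of $\chi$ and $\chi'$ at $A^h_{uv}$ and $A^h_{vu}$, for all $h$. A softmax average is a ratio of two averages over $v$. The forward pass therefore consists of a fixed number of steps
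$$Z^0_u=(X_u,y,w),\qquad Z_u^{j+1}=\operatorname{av}_v\Phi_j(Z_u^j,Z_v^j,\mathsf a_{uv}),\tag{4}$$
where each state retains the earlier ones. The loss is the average of one coordinate of the last state.

The backward pass has the same form, because the adjoints $Y^j_u=D\,\partial\ell/\partial Z^j_u$ satisfy
$$Y_u^j=\operatorname{av}_v\Big[\partial_1\Phi_j(Z^j_u,Z^j_v,\mathsf a_{uv})^\top Y_u^{j+1}+\partial_2\Phi_j(Z^j_v,Z^j_u,\mathsf a_{vu})^\top Y_v^{j+1}\Big].$$
Append these steps to (4). We reach a state $Z^J$ that contains $\nabla_w\ell$ and satisfies
$$D\,\frac{\partial\ell}{\partial(M_h)_{uv}}=D^2\frac{\partial\ell}{\partial A^h_{uv}}=\Phi^h(Z^J_u,Z^J_v,\mathsf a_{uv}).\tag{5}$$

The number $J$ and the maps $\Phi_j,\Phi^h$ do not depend on $D$. These maps are real-analytic wherever the averaged softmax denominators are positive. By induction on $j$, on $\mathcal R$ their arguments lie in fixed compact boxes on which those denominators are bounded below. Each map extends holomorphically, with bounded values and derivatives, to a convex complex neighborhood of its box. The functions $\chi,\chi'$ are holomorphic and Lipschitz on a strip. A second induction shows that a perturbation of size $r$ changes every state by at most $Cr$, so the arguments stay in these neighborhoods when $r$ is small. This gives the extension and (a).

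For (b), a variation of the parameters satisfies
$$\operatorname{av}_u|\delta Z^{j+1}_u|^2\le C\big(\operatorname{av}_u|\delta Z_u^j|^2+\operatorname{av}_u\operatorname{av}_v|\delta A_{uv}|^2\big).$$
The last term equals $\|\delta M\|_F^2$. Iterate and apply (5).

For (c), the second and third admissible forms follow from (a). Let $x=e_u-e_v$. Exchange $\xi_u$ and $\xi_v$, and call the resulting states $\tilde Z$. They have the same law as $Z$. The indices $u,v$ contribute $O(1/D)$ to each average, so induction in (4) gives
$$|\tilde Z^j_i-Z^j_i|\le C/D\quad(i\ne u,v),\qquad |\tilde Z^j_v-Z^j_u|\le C\big(|s_u-s_v|+1/D+\operatorname{av}_i|\mathsf a_{ui}-\mathsf a_{vi}|\big).$$
The root mean square of $\mathsf a_{ui}-\mathsf a_{vi}$ over $i$ is at most $C[M]_x$. Evaluate (5) at $(u,i)$ using $Z$, and at $(v,i)$ using $\tilde Z$, and take expectations. For $i\ne u,v$ this yields
$$D\,|(G_h)_{ui}-(G_h)_{vi}|\le C\big(\mathbb E|s_u-s_v|+1/D+[M]_x+|\mathsf a_{ui}-\mathsf a_{vi}|\big).$$
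Take the root mean square over $i$. By (a), the two omitted indices add at most $CD^{-1/2}$. Columns are treated in the same way. ∎

**Lemma B.2.** The trajectory extends holomorphically to a complex neighborhood of $[0,T']$ whose radius does not depend on $D$ or on the data. On it, $[M]_x+[G]_x\le C\gamma$ for every admissible $(x,\gamma)$.

*Proof.* Let $\Theta$ be the tuple consisting of $P-\sqrt\tau I$, the $Q_h$ and the $K_h-\sqrt\tau I$, so that $\Theta(0)=0$. Each $M_h$ is a sum of nonempty products of members of $\Theta$ and their transposes. By (1), the same is true of $\dot\Theta+\lambda\Theta$, where now $G_h$ and $G_h^\top$ are allowed as factors and every product contains one of them. The coefficients are polynomials in $\sqrt\tau$.

All factors have bounded operator norm on $[0,T']$. By (3) and Lemma B.1(c),
$$[M]_x\le C[\Theta]_x,\qquad [\dot\Theta]_x\le C\big([\Theta]_x+\gamma\big).\tag{6}$$
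Grönwall's inequality gives $[\Theta]_x\le C\gamma$, and hence the claim for real $t$.

Take $x=e_u$ and use the last inequality in (3). It bounds $|\cdot|_\infty$ for each product of two or more factors. The only single factors in $\dot\Theta+\lambda\Theta$ are $G_h$ and $G_h^\top$, which Lemma B.1(a) bounds. Therefore $|\Theta|_\infty\le C$.

Use the norm $|\cdot|_\infty$ for the matrices. By submultiplicativity and Lemma B.1, the vector field for $(\sqrt\tau,\Theta,w)$ is holomorphic and bounded on a complex ball of fixed radius around each point of the trajectory. Cauchy's estimates and Picard iteration extend the solution to a disc of fixed radius around each $t\le T'$. These extensions agree on overlaps. Inequality (6) remains valid on the discs, and we apply Grönwall's inequality along their radii. ∎

## C The lower bound

**Lemma C.1.** Fix $R,r,c,C,\epsilon>0$ and a finite measure $\nu$ with a density on $\mathbb R^q$. There is $c'>0$ with the following property. Let $\Omega\subset\{|z|\le R\}$ be a closed real ball. Let $g$ be holomorphic on the complex $r$-neighborhood of $\Omega$, with values in any $\mathbb C^D$. If $|g|\le C$ everywhere, and $|g|\ge c$ somewhere within distance $r/2$ of $\Omega$, then
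$$\nu\{z\in\Omega:|g(z)|<c'\}\le\epsilon.$$

*Proof.* Composing with a unit linear functional reduces to scalar $g$. Suppose that $(g_j,\Omega_j)$ violates the conclusion for $c'=1/j$. Along a subsequence, $\Omega_j$ converges to a ball or point $\Omega$. By Montel's theorem, we may also assume that $g_j$ converges locally uniformly on the $r$-neighborhood of $\Omega$. Its limit $g$ is not identically zero, so the real zero set of $g$ is Lebesgue-null. But this zero set contains the limit superior of the exceptional sets, which has $\nu$-measure at least $\epsilon$. ∎

**Lemma C.2.** Let $(x,\gamma)$ be admissible with $|\Sigma x|\ge\sigma\gamma\sqrt D$. Let head $1$ belong to the first block. With probability at least $1-\epsilon$, at time zero we have $\sqrt D|G_1x|\ge c\gamma$.

*Proof.* By Lemma B.1, the map $g(w)=\sqrt D\,G_1(0,w)x/\gamma$ is holomorphic and bounded near any fixed real ball. By Lemma C.1 and Cauchy's estimates, it suffices to bound one of its derivatives from below at a fixed real point.

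Choose orthonormal $e,e'\in\mathbb R^{d_c}$ with $e\perp\mathbf 1$. Then $\mathrm N(ze)=\mathrm n(z)e$ for an odd analytic function $\mathrm n$ with $\mathrm n'(0)>0$. Choose $b_*$ with $\phi''(b_*)\ne0$, and put $\psi(z)=\phi(b_*+\mathrm n(z))$. Then $\psi''(0)\ne0$.

Let $X^i_u$ be coordinate $i$ of $X_u$. Consider the following weights, with parameters $\delta$ and $\beta$:

- $EX_u=\delta X^i_ue$ and $O_1V_1=ee^\top$;
- one neuron in the first MLP has input vector $e$, bias $b_*$ and output vector $e'$;
- $a=e'$, the output bias is $\beta$, and all other weights are zero.

The network computes
$$F=\beta+\operatorname{av}_u\psi(\zeta_u),\qquad \zeta_u=\delta X_u^i+\sum_vS^1_{uv}\mathrm n(\delta X_v^i).$$
At $M=0$, differentiation gives
$$D(G_1)_{uv}=\mathbb E\Big[\partial_F\ell(F,y)\,\psi'(\zeta_u)\big(\mathrm n(\delta X^i_v)-\operatorname{av}_j\mathrm n(\delta X^i_j)\big)\Big].$$
Center in $u$ and expand in $\delta$:
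$$D(\Pi G_1)_{uv}=\delta^2\psi''(0)\mathrm n'(0)\,\mathbb E\Big[\partial_F\ell(\beta+\psi(0),y)(X^i_u-\bar X^i)(X^i_v-\bar X^i)\Big]+O(\delta^3).\tag{7}$$
The derivative $\partial_F^2\ell$ is positive and does not depend on $y$. Hence, at $\beta=\delta=0$,
$$\partial_\beta\partial_\delta^2(D\,\Pi G_1)=c_0\Sigma^{(i)},$$
where $c_0\ne0$ depends only on the architecture and $\sum_i\Sigma^{(i)}=\Sigma$. For some $i$ we have $|\Sigma^{(i)}x|\ge|\Sigma x|/d_0$. For this $i$, $|\partial_\beta\partial_\delta^2g|\ge|c_0|\sigma/d_0$. ∎

**Proposition C.3.** Under the hypotheses of Lemma C.2, typically $D\,x^\top\Psi_tx\ge c\gamma^2$.

*Proof.* By Lemma B.2, the map $t\mapsto\sqrt DM_1(t)x/\gamma$ is holomorphic and bounded on a fixed neighborhood of $[0,T']$. By (1), $\dot M_1(0)=-\alpha^6G_1$. On the event of Lemma C.2, its derivative at zero therefore has norm at least $c$. Cauchy's estimate and Lemma C.1, with Lebesgue measure on $[0,T]$, give $\sqrt D|M_1(t)x|\ge c\gamma$ outside a set of measure $\epsilon$. Apply Lemma 4.4. ∎

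**Proof of Theorem 4.1.** Take $x=e_u-e_v$ and $\gamma=\omega(u,v)$. Part 1 follows from Lemmas 4.4 and B.2. Regularity is exactly the hypothesis of Proposition C.3, which gives part 2. ∎

**Proof of Theorem 4.2.** Part 2 follows from Theorem 4.1, since $\omega(u,v)\le(\Lambda+1)/n$ for the stated pair. The upper bound in part 1 follows because $\omega(u,v)\le(\Lambda+1)|u-v|$ for distinct grid points.

By Lemma A.1, $\Psi$ is circulant. So all encodings have the same norm, and
$$\mathsf d_t(u,v)^2=\sum_{f\bmod n}\hat\Psi(f)\,|1-e^{2\pi if\cdot(u-v)}|^2,\tag{8}$$
where the eigenvalues $\hat\Psi(f)$ are nonnegative.

The function $u\mapsto\mathbb E\langle s_0,s_u\rangle$ is continuous and positive definite. It therefore equals $\sum_{f\in\mathbb Z^2}\mathsf S(f)e^{2\pi if\cdot u}$ with summable $\mathsf S\ge0$, and
$$\mathbb E|s_u-s_0|^2=\sum_f\mathsf S(f)|1-e^{2\pi if\cdot u}|^2.$$
If there is no period, the support of $\mathsf S$ has trivial annihilator, so it generates $\mathbb Z^2$. Fix a finite generating subset $\mathcal F$ of this support.

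Let $f\in\mathcal F$ with $f\not\equiv0\pmod n$. The vector $x=(\cos2\pi f\cdot u)_u$ is an eigenvector of $\Sigma/D$, with eigenvalue
$$\sum_{f'\equiv f}\mathsf S(f')+D^{-1}\mathbb E|\xi_0-\mathbb E\xi_0|^2\ \ge\ \mathsf S(f).$$
Apply Proposition C.3 with $\gamma=\sqrt D|x|$ and $\epsilon/|\mathcal F|$. Typically, $\hat\Psi(f)\ge c$ for all these $f$ at once. By (8),
$$\mathsf d_t(u,v)\ge c\max_{f\in\mathcal F}|1-e^{2\pi if\cdot(u-v)}|,$$
since frequencies $f\equiv0$ contribute nothing to the maximum. Both coordinate vectors are fixed integer combinations of elements of $\mathcal F$. By the triangle inequality, the maximum is at least $c\max_j|1-e^{2\pi i(u_j-v_j)}|\ge c|u-v|$. ∎

**Proof of Corollary 4.3.** Within a set, $\omega=D^{-1/2}$. For $u,v$ in different sets, $\omega=2/L+D^{-1/2}$ and $\operatorname{av}_j(\Sigma_{ju}-\Sigma_{jv})^2\ge2/L^3$. Such pairs are thus regular, with $\sigma$ depending only on $L$. By Lemma A.1 they all have the same learned distance, and all encodings have the same norm. Theorem 4.1 gives distances at most $CD^{-1/2}$ within sets and, typically, at least $c$ between sets. ∎

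## D Additive encodings and finite samples

**Proof of Proposition 4.5.** For a shift matrix $R$, let $\tilde R=I\oplus R$ act on the token space. Send $P$ to $\tilde RPR^{-1}$, and conjugate $W_Q^h,W_K^h$ by $\tilde R$. Compose the other weights that read from this space with $\tilde R^{-1}$, and those that write to it with $\tilde R$. This isometry preserves the risk and fixes the initialization, so it fixes the trajectory.

The space $\mathbf 1^\perp$ contains no nonzero shift-invariant vector. Hence the padding remains zero, and $W^h_Q,W^h_K$ remain block diagonal with circulant positional blocks. Also, $P$ remains the direct sum of $b\mathbf 1^\top/\sqrt D$ and a circulant map on $\mathbf 1^\perp$.

On this subspace, the positional coordinates of a token are unchanged from block to block, and they enter only through logits $DP^\top Q_h^\top K_hP$. The subspace is thus isometric to the circulant parameters of (T) with the zero frequency removed, and it carries the same risk. In (T) with $\chi=\mathrm{id}$, softmax invariance gives $G_h\mathbf 1=0$. The zero frequency therefore affects neither the logits nor the differences $p_u-p_v$. ∎

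**Proof of Theorem 4.6.** Start the idealized process from the same $w_0$ and from $\alpha$ times the polar factors of the Gaussian matrices. If $Y\in\mathbb R^{d\times D}$ has independent $\mathcal N(0,1/d)$ entries, its distance to its polar factor is at most $\|Y^\top Y-I\|_F$. The mean square of this quantity is $D(D+1)/d$. The expected initial error is therefore at most $C(D/\sqrt d+d/\sqrt{d'})$.

By (2), the operator norms of $Q_h,K_h$ are bounded in terms of $B$. Within Frobenius distance $1/D$ of the idealized parameters, each logit changes by at most $C$. By Lemma B.1(a),(b) and (1), the empirical and population vector fields are $C$-Lipschitz there.

Along the idealized trajectory, the gradient of one sample has norm at most $C$. The sampling error $E_j$ in the gradient at time $j\eta$ thus has mean at most $CN^{-1/2}$. The speed of the flow is at most $C\sqrt d$, so one Euler step has local error at most $C\eta^2\sqrt d$. As long as it is at most $1/D$, the distance $\delta_j$ between the two processes obeys
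$$\delta_{j+1}\le(1+C\eta)\delta_j+C\eta E_j+C\eta^2\sqrt d.$$
Apply Markov's inequality to $\delta_0+\eta\sum_jE_j$, and then the discrete Grönwall inequality. This gives $\delta_j\le Ce^{CT}\Delta\le1/D$ for all $j\eta\le T$. Times between steps add $C\eta\sqrt d$. Both $P^\top P$ and $\mathcal L$ are $C$-Lipschitz in this region, which finishes the proof. ∎

## E Long-time dynamics

### E.1 The equations of one frequency

By Lemma A.1, all matrices are circulant. Fix $f$, represented in $(-n/2,n/2]^2$. Let $p,q_h,k_h,m_h,g_h$ be the eigenvalues at $f$ of $P,Q_h,K_h,M_h,G_h$. Put $\kappa=|p|^2$ and $\zeta_h=\overline{q_h}k_h/\tau$.

By (2), $|k_h|^2-|q_h|^2=\tau$, so $|k_h|^2+|q_h|^2=\tau\sqrt{1+4|\zeta_h|^2}$. Equations (1) and (2) become
$$\dot\zeta_h=-\kappa\sqrt{1+4|\zeta_h|^2}\;g_h,\qquad \frac\kappa\tau=1+\sum_h\Big(\sqrt{1+4|\zeta_h|^2}-1\Big),\qquad m_h=\kappa\tau\zeta_h.\tag{9}$$
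It follows that $\kappa-\tau\le2\tau\sum_h|\zeta_h|\le\kappa+(H-1)\tau\le H\kappa$. In particular,
$$\kappa(\kappa-\tau)\le2\sum_h|m_h|\le\kappa(\kappa+H\tau).\tag{10}$$

**Lemma E.1.** Let $\gamma_f=\max_h|g_h|$ and $I_f(t)=\int_0^t\tau\gamma_f$. As long as $I_f\le1/(4H)$,
$$\kappa\le2\tau,\qquad |m_h|\le8\tau^2I_f,\qquad |\dot m_h|\le C\big(\tau^3\gamma_f+\lambda\tau^2I_f\big),$$
where $C$ depends only on $H$.

*Proof.* By (9),
$$\Big|\frac d{dt}\frac\kappa\tau\Big|\le4\kappa\gamma_f\sum_h|\zeta_h|\le2H\gamma_f\frac{\kappa^2}\tau.$$
Hence $\tau/\kappa\ge1-2HI_f\ge1/2$. Then $\sqrt{1+4|\zeta_h|^2}\le2$, so $|\dot\zeta_h|\le4\tau\gamma_f$ and $|\zeta_h|\le4I_f$. Both remaining bounds follow from $m_h=\tau^2(\kappa/\tau)\zeta_h$. ∎

### E.2 Proof of Theorem 5.1

After rescaling $w$, (GF) is the gradient flow of the coercive real-analytic function $\mathcal L+\frac\lambda2\|\theta\|_F^2+\frac{\lambda'}2|w|^2$. It is bounded, and every bounded trajectory of a real-analytic gradient flow converges (Łojasiewicz, 1984).

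Lemma B.1 gives $\gamma_f\le C(B)$ at all times. Choose $T_0$, independent of $n$, so that $\int_{T_0}^\infty\tau\gamma_f\le1/(8H)$ for every $f$. On $[0,T_0]$, apply Lemma B.2 to two adjacent positions. For $j=1,2$ this gives
$$\sum_f\gamma_f^2\,|1-e^{2\pi if_j/n}|^2\le C/n^2.$$
Hence $\gamma_f\le C/|f|$ on $[0,T_0]$. For a suitable $f_{\max}$, every $|f|>f_{\max}$ therefore has $I_f(\infty)\le1/(4H)$. By Lemma E.1, such frequencies satisfy $\kappa\le2\tau_t$ forever.

Let $\kappa_f$ be the limit of $\kappa$. Since $\tau_t\to0$, (10) gives the stated formula for $\kappa_f$. In the limit,
$$D\langle p_u,p_v\rangle=\sum_{|f|\le f_{\max}}\kappa_f\cos\big(2\pi f\cdot(u-v)\big).$$
This is the Gram matrix of the sinusoidal vectors, which proves part 1.

For part 2, Lemma A.1 shows that $\kappa_f$ is invariant under quarter turns. So $\sum_f\kappa_fff^\top=\frac12\big(\sum_f\kappa_f|f|^2\big)I$. Apply the inequalities $x^2(1-x^2/12)\le2(1-\cos x)\le x^2$ to each frequency, using the shortest representative of $u-v$. ∎

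### E.3 Proof of Theorem 5.2

**Step 1: initialization.** Multiply the initial $(a,\beta)$ by a small $\vartheta>0$, so that $F=\vartheta F_0$. At $M=0$ the network is order-blind. Hence $\mathbb E[yF_0]=0$ and $\mathcal L\le\log2+C\vartheta^2$.

The proof of Lemma B.1 applies to $G/\vartheta=\mathbb E[\partial_F\ell(\vartheta F_0,y)\nabla_MF_0]$, uniformly in $\vartheta\le1$. This matrix equals $G^\circ+O(\vartheta)$, where $G^\circ=-\frac12\nabla_M\mathbb E[yF_0]$. Formula (7) holds for $G^\circ$ with $\partial_F\ell$ replaced by $-y/2$. By the second hypothesis, for some coordinate $i$, the $\delta^2$ coefficient of the eigenvalue of $G^\circ_1$ at $f$ has modulus at least $c$. By Lemma C.1, this eigenvalue has modulus at least $c$ with probability $1-\epsilon$. We work on that event.

Let a superscript $0$ denote time zero, and let $w_0$ now denote the rescaled initialization. For small $\vartheta$, the number $g_*=\max_f\gamma_f^0$ satisfies $c\vartheta\le g_*\le\|G^0\|_F\le C\vartheta$. Put
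$$g_-=\frac{g_*}{32H},\qquad \delta=\frac{g_-}{8H}.$$
Call $f$ *strong* if $\gamma_f^0\ge g_-$. There are $O(1)$ strong frequencies. Since $G(\cdot,w_0)$ is $C\vartheta$-Lipschitz, there is $r>0$, independent of $\vartheta$ and $n$, such that
$$\|G(M,w_0)-G^0\|_F\le\delta/2\qquad\text{whenever }\|M\|_F\le r.\tag{11}$$

Fix $\vartheta$ so small that
$$\mathcal L^0-\frac{g_-r}{4\sqrt H}\le\log2-3c_1$$
for a constant $c_1>0$, and so that $\mathcal L^0+c_1\le1$. Fix $\lambda'>0$ with $\lambda'|w_0|^2\le c_1$ throughout the ball of initializations. Finally set $\lambda=\mu=\alpha^4$. From here on, constants do not depend on $\alpha$, and $o(1)$ refers to $\alpha\to0$, uniformly in $n$.

**Step 2: the risk decreases.** Let $t_1$ be the minimum of $4/(\alpha^2g_*)$ and the first time that $\|M\|_F=r$. Until $t_1$, we have $\tau=(1+o(1))\alpha^2$ and $w=w_0+o(1)$. By (11), $\|G-G^0\|_F\le\delta$ on this interval.

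If $f$ is not strong, then $I_f(t_1)\le8g_-/g_*=1/(4H)$. Moreover $\|I(t_1)\|_{\ell^2}\le\int_0^{t_1}\tau\|G\|_F=O(1)$. By Lemma E.1, these frequencies together contribute $O(\alpha^4)$ to $\|M\|_F$.

For a strong $f$, use the clock $t'=\int_0^t\kappa$. In (9), bound $|\zeta_h|$ from above, and bound its component along $-g_h^0$ from below. This gives
$$\sinh\big(2(|g_h^0|-\delta)t'\big)\le2|\zeta_h|\le\sinh\big(2(|g^0_h|+\delta)t'\big).\tag{12}$$
At a frequency attaining $g_*$, it follows that $dt'/dt=\kappa\ge\frac12\alpha^2\cosh(g_*t')$. This inequality cannot persist until time $\pi/(\alpha^2g_*)$, since $t'$ is finite. Hence $\|M(t_1)\|_F=r$.

By (9), each $m_h$ is a nonnegative multiple of $-(g^0_h+z)$ for some $|z|\le\delta$. Therefore
$$\operatorname{Re}\big(m_h\overline{g_h^0}\big)\le-(|g^0_h|-2\delta)|m_h|.$$
At a strong frequency, (12) shows that the head maximizing $|m_h|$ has $|g_h^0|\ge g_--2\delta$. Summing over heads gives
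$$\sum_h\operatorname{Re}\big(m_h\overline{g^0_h}\big)\le-\big(g_--(2H+2)\delta\big)\max_h|m_h|\le-\tfrac12g_-\max_h|m_h|.$$
Summing over frequencies, we get $\langle G^0,M(t_1)\rangle\le-g_-r/(2\sqrt H)+o(1)$. With (11),
$$\mathcal L(t_1)\le\mathcal L^0+\langle G^0,M(t_1)\rangle+\frac{\delta r}2+o(1)\le\log2-3c_1+o(1).\tag{13}$$

**Step 3: the gain persists.** The full regularized objective is decreasing, but its initial value is of order $\lambda\alpha^2D$. It gives no bound uniform in $n$. We therefore keep the penalty only on the frequencies that ever become active.

Let $J=\mathcal L+\frac{\lambda'}2|w|^2$, so that $J(0)\le1$. Let $t_2\le\infty$ be the first time that $J=2$. Before $t_2$ we have $|w|\le2/\sqrt{\lambda'}$. The soft cap and Lemma B.1 then give $\|G\|_F\le C$. Hence
$$\|I(t_2)\|_{\ell^2}\le C\alpha^2/\lambda=C\alpha^{-2},$$
and the set $\mathcal A=\{f:I_f(t_2)>1/(4H)\}$ has at most $C\alpha^{-4}$ elements. Define
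$$\mathcal E=\frac\lambda2\sum_{f\in\mathcal A}\Big(|p|^2+\sum_h\big(|q_h|^2+|k_h|^2\big)\Big)\le C\lambda\sum_{f\in\mathcal A}\kappa.$$
Then $\mathcal E(0)\le C\alpha^2$.

The vector $w$ and the Fourier coefficients indexed by $\mathcal A$ move down the gradient of $J+\mathcal E$. Only the other frequencies can increase it. By Lemma E.1 and the Cauchy-Schwarz inequality,
$$\frac d{dt}(J+\mathcal E)\le\sum_{f\notin\mathcal A}\sum_h|g_h||\dot m_h|\le C\big(\tau^3+\lambda\tau^2\alpha^{-2}\big).$$
The right side has integral at most $C\alpha^2$ over $[0,\infty)$. So $J+\mathcal E\le1+o(1)$, and $t_2=\infty$. This bounds $|w|$ for all time, uniformly in $n$. Together with Lemma E.1 it also bounds $\|P\|$, so Theorem 4.6 applies on every horizon.

At time $t_1$, the frequencies that are not strong have $\kappa\le2\alpha^2$. The $O(1)$ strong ones have $\kappa=O(1)$ by (10). Thus $\mathcal E(t_1)=o(1)$. By (13) and the choice of $\lambda'$,
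$$\lim_{t\to\infty}\mathcal L\le J(t_1)+\mathcal E(t_1)+o(1)\le\log2-c_1$$
for every sufficiently small $\alpha$, independently of $n$. ∎
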